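# LAST-ITERATE CONVERGENCE OF COUNTERFACTUAL REGRET MINIMIZATION WITHOUT TREMBLING HANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The last-iterate guarantees for CFR⁺ and its predictive and discounted variants in regularized extensive-form games require every action to have probability at least $\gamma>0$. Their constants grow like $\gamma^{-2H}$ in the depth $H$, yet the algorithms are run with $\gamma\le10^{-10}$. We ask whether the perturbation is needed, and prove that it is not. For every admissible $\gamma$, including $\gamma=0$, these algorithms converge in the last iterate from any initialization whenever their total discount is finite. So do vanilla CFR and the original discounted CFR. With regularization weight $\mu\le1$, the regret is $O(1/\mu)$ and the squared distances to equilibrium sum to $O(1/\mu^2)$, uniformly in $\gamma$. For CFR⁺ and DCFR⁺ the constants are polynomial in the size of the game, and for CFR⁺ both exponents of $\mu$ are tight. The proof rests on a new adversarial guarantee: the regret of each algorithm is controlled by the square root of the total squared deviation of the losses from any fixed vector. As a consequence, unperturbed CFR⁺ with a suitable $\mu$ plays an $\varepsilon$-equilibrium of the original game in all but $O(\varepsilon^{-4})$ rounds, where the previous bounds give $O(\varepsilon^{-2H-4})$.

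## 1 INTRODUCTION

Counterfactual regret minimization (CFR; Zinkevich et al., 2007) solves a zero-sum extensive-form game (EFG) by averaging its iterates. To make the iterates themselves converge, the reward-transformation framework changes the game in two ways. It adds a strongly convex penalty of weight $\mu$, and it forces each action to have probability at least $\gamma$. Meng et al. (2025) proved that CFR⁺ converges in the resulting game. Anonymous (2027) extended this to predictive and discounted CFR⁺ and showed that the regret stays bounded.

Both analyses depend on $\gamma>0$, and they bound $\sum_t\|x^t-x^*\|_2^2$ by a quantity of order $\gamma^{-2H}\mu^{-2}$. The benchmark protocol of Anonymous (2027), however, starts at $\gamma=10^{-10}$ and halves it every hundred iterations. For almost the entire run the perturbation is numerically absent. *Does the convergence depend on it at all?*

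There is a concrete reason why it might. Suppose the equilibrium gives an action probability zero. The sequence form then carries no information about play below that action, so the penalty exerts no restoring force there. That play still determines the action's counterfactual value, which feeds into the updates above it. The earlier proofs use $\gamma$ to bound this feedback by the sequence-form distance to equilibrium. At $\gamma=0$ no such pointwise bound exists.

We show that the feedback is bounded in the aggregate, for a reason that has nothing to do with the game. Regret matching stops playing bad actions when its inputs are nearly constant, and this property passes from the leaves of a tree to its root.

**Contributions.**

- We prove last-iterate convergence and constant regret with no perturbation, and with constants independent of $\gamma$ (Theorem 1). The result covers vanilla CFR, any number of players, and different update rules at different infosets.
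- We derive this from a variance regret bound for CFR on arbitrary trees and loss sequences (Theorem 2). Its constant is polynomial in the tree size for CFR⁺ and DCFR⁺.
- We show that every strictly suboptimal action is dropped after finitely many rounds, including below actions the equilibrium never takes. We also obtain the $O(\varepsilon^{-4})$ bound for the original game, and finite termination without regularization when the equilibrium is strict (Corollaries 1 and 2).
- We prove that the dependence on $\mu$ is tight for CFR⁺ (Proposition 1).

## 2 RELATED WORK

**Regret matching and its last iterate.** The closest results are those of Meng et al. (2025) and Anonymous (2027). We take from them the regularized game and the scaling argument that removes the step size, and from the latter the family of updates and the summability condition. Their potentials weight each infoset by its equilibrium reach probability, which can vanish at $\gamma=0$. Our proof does not use these potentials.

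Without regularization, regret matching⁺ (RM⁺) can be unstable (Farina et al., 2023). Cai et al. (2025) prove that it converges in matrix games with a strict equilibrium, and that smoothed variants converge in general matrix games. Li & Huang (2026) and Nguyen et al. (2026) obtain convergence in matrix games for the scale-invariant updates of Zhang et al. (2025), and the latter also for alternating half-prediction updates. Mirror descent with dilated regularizers can converge in EFGs without perturbation, but needs a suitable step size (Lee et al., 2021).

**Regret for nearly constant losses.** Variance bounds for specially designed learners are due to Hazan & Kale (2010), and optimistic methods admit bounds in terms of prediction errors (Rakhlin & Sridharan, 2013). Farina et al. (2021) prove such a bound for predictive CFR⁺. It involves errors in counterfactual quantities, which move with the learner's own strategy even when the losses are constant. Theorem 2 involves only the losses. The step from such a bound to convergence is the self-bounding argument familiar from adaptive gradient methods (Levy et al., 2018).

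**One-step improvement.** Burch et al. (2019) showed that an RM⁺ update improves the payoff against the vector just observed. Anagnostides et al. (2025) quantified this and combined it with monotonicity of the regret norm. Dewasurendra & Jayawardhana (2026) bound the regret of RM⁺ on a simplex by its accumulated improvements, and hence by temporal variation. Lemma 2 collects discounted forms of these facts and is not claimed as new. Our contribution there is their use on a tree.

## 3 PRELIMINARIES

**Extensive-form games.** Each player has perfect recall and a forest of infosets. Infoset $I$ has $k_I\le A_{\max}$ actions, and $C(I,a)$ is the set of the same player's infosets that immediately follow action $a$. Write $J\succ I$ if $J$ lies strictly below $I$. Let $n=\sum_Ik_I$, summed over all players, and let $H$ be the largest number of infosets of one player on a path.

Fix $0\le\gamma\le1/(2A_{\max})$, and let $\Delta_\gamma$ denote the distributions with all entries at least $\gamma$. A local distribution $\sigma(I)$ is played as
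$$\hat\sigma(I)=(1-\alpha_I)\sigma(I)+\gamma\mathbf 1\in\Delta_\gamma,\qquad \alpha_I=k_I\gamma\le\tfrac12 .$$
The sequence form $x(I,a)$ is the product of the player's probabilities up to and including $(I,a)$. These profiles form a polytope $\mathcal X^\gamma=\prod_i\mathcal X_i^\gamma\subseteq[0,1]^n$. Given losses $\ell^t\in\mathbb R^n$, player $i$ has regret
$$\mathrm{Reg}_i^T=\max_{x_i\in\mathcal X_i^\gamma}\sum_{t\le T}\langle\ell_i^t,x_i^t-x_i\rangle .$$

**Regularized games.** In a two-player zero-sum game with payoff $x_0^\top Ax_1$, put $\ell^x=(Ax_1,-A^\top x_0)$ and $\mathrm{expl}(x)=\max_{x'\in\mathcal X^0}\langle-\ell^x,x'\rangle$. Let $L_0>0$ satisfy $\|\ell^x-\ell^{x'}\|_1\le L_0\|x-x'\|_2$. Regularizing toward $r\in\mathcal X^0$ with weight $\mu>0$ gives the losses
$$F(x)=\ell^x+\mu(x-r).\tag{1}$$
This game has a unique equilibrium $x^*$ on $\mathcal X^\gamma$.

**Counterfactual values.** In round $t$, CFR computes
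$$v^t(I,a)=-\ell^t(I,a)+\sum_{J\in C(I,a)}\langle v^t(J),\hat\sigma^t(J)\rangle,\qquad m^t(I)=v^t(I)-\langle v^t(I),\sigma^t(I)\rangle\mathbf 1 .$$
A fixed loss vector $\ell^*$ determines best-response values and *gaps*
$$v^*(I,a)=-\ell^*(I,a)+\sum_{J\in C(I,a)}\max_{s\in\Delta_\gamma}\langle v^*(J),s\rangle,\qquad c(I,a)=\max_bv^*(I,b)-v^*(I,a).$$
For a scalar sequence $u$, write $\|u\|_T=(\sum_{t\le T}u_t^2)^{1/2}$.

## 4 A FAMILY OF REGRET-MATCHING RULES

Each infoset keeps a vector $R^t$ with positive part $\theta^t=[R^t]_+$, starting from any $R^1\ge0$. Its parameters are discounts $d_t\in(0,1]$ and $d_t^-\in[0,1]$ and a prediction weight $p\in[0,1]$. With $m^0=0$, the update is
$$\tilde\theta^t=[d_t\theta^t+p\,m^{t-1}]_+,\qquad \sigma^t=\mathrm{nrm}(\tilde\theta^t),\qquad R^{t+1}=d_t[R^t]_+-d_t^-[-R^t]_++m^t .\tag{2}$$
Here $\mathrm{nrm}$ rescales a vector to sum to one, and $\mathrm{nrm}(0)$ is uniform. We require $d^-\equiv0$ when $p>0$. All parameters may differ between infosets.

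The case $d^-\equiv0$, $p\in\{0,1\}$ is the family of Anonymous (2027) with its default initial prediction. Appendix A.1 lists the instances. A step size $\eta$ multiplying $m$ amounts to replacing $R^1$ by $R^1/\eta$, as in their Lemma 1, so we omit it.

**The support stabilizes.** The following property of a single infoset takes the place of the perturbation.

**Lemma 1 (support stability).** *Run (2) on $k$ actions with arbitrary value vectors $v^t$. Fix $v^*\in\mathbb R^k$ and put*
$$c_a=\max_bv_b^*-v_a^*,\qquad \epsilon_t=2\|v^t-v^*\|_\infty,\qquad h_t=\max\{c_a:\mathrm{nrm}(\theta^t)_a>0\}.$$
*Let $Q\ge\max(\|c\|_\infty,\|\theta^1\|_2)$. Then $\sigma_a^t>0$ implies $c_a\le h_t$, and for every $T$,*
$$\|h\|_T\le9k\,(Q+\|\epsilon\|_T),\qquad \max_{t\le T+1}\|\theta^t\|_2\le18k^{3/2}(Q+\|\epsilon\|_T).$$

The lemma controls the worst action in the support, however small its probability. It needs no lower bound on the gaps and no summability of the discount.

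The proof (Appendix A.2) starts from the observation that the baseline $\langle v^t,\sigma^t\rangle$ cancels in $R_a^t-R_b^t$. When $a$ is worse than $b$, the positive part of this difference is a queue with negative drift, so the learner usually ranks its actions correctly. A correctly ranked distribution does at least as well as the uniform distribution on its support. This gives the worst supported actions negative drift in turn.

## 5 ANALYSIS

**Last-iterate convergence.** In self-play all infosets update simultaneously, with $\ell^t=F(x^t)$. We allow any number of players and any map $F$ satisfying the second assumption below.

**Assumption 1 (finite total discount).** $S:=\max_I\sum_t(1-d_{I,t})<\infty$. *Equivalently,* $\lambda:=\min_I\prod_td_{I,t}>0$.

**Assumption 2 (strong stability).** *There are $x^*\in\mathcal X^\gamma$ and $\mu,L>0$ such that, for all $x\in\mathcal X^\gamma$,*
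$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|_2^2,\qquad \|F(x)-F(x^*)\|_1\le L\|x-x^*\|_2 .$$

The game (1) satisfies Assumption 2 for every $\gamma$, with $L=L_0+\mu\sqrt n$. Indeed, $\langle F(x)-F(x^*),x-x^*\rangle=\mu\|x-x^*\|_2^2$, and $\langle F(x^*),x-x^*\rangle\ge0$ at equilibrium.

Define
$$\kappa_1=2n^{3/2}(19A_{\max})^H,\qquad \kappa_2=45\,n^{7/2}\lambda^{-3}.$$
Let $\kappa=\min(\kappa_1,\kappa_2)$ if every infoset has $p=0$ and $d^-\equiv0$, as in CFR⁺ and DCFR⁺. Otherwise let $\kappa=\kappa_1$. Put $\Gamma=(1+S)n\kappa$.

**Theorem 1 (convergence without perturbation).** *Let $0\le\gamma\le1/(2A_{\max})$, and let Assumptions 1 and 2 hold. Take $\ell^*=F(x^*)$ and any $Q>0$ that bounds $\|\ell^*\|_1$ and every $\|\theta_I^1\|_2$. Put*
$$K=\frac{2\Gamma Q}{\mu}+\frac{\Gamma^2L^2}{\mu^2}.$$
*Then self-play satisfies:*

*(i) $\sum_{t\ge1}\|x^t-x^*\|_2^2\le K$, and in particular $x^t\to x^*$;*

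*(ii) $\sum_i[\mathrm{Reg}_i^T]_+\le\mu K$ for all $T$, and every sequence $(\theta_I^t)_t$ is bounded;*

*(iii) at every infoset, an action with $c(I,a)>0$ has $\sigma^t(I,a)>0$ in at most $\kappa_1^2(Q+L\sqrt K)^2/c(I,a)^2$ rounds.*

For the game (1), taking $Q\ge\max_{x\in\mathcal X^0}\|F(x)\|_1$ makes $K$ independent of $\gamma$. For CFR⁺ one has $\Gamma\le45n^{9/2}$, whatever the depth.

**A variance regret bound.** Theorem 1 follows from a statement about arbitrary losses.

**Theorem 2 (variance bound).** *Run (2) at every infoset, under Assumption 1, on any losses $\ell^1,\dots,\ell^T$. Take any $\ell^*\in\mathbb R^n$ and any $Q>0$ that bounds $\|\ell^*\|_1$ and every $\|\theta_I^1\|_2$. Put*
$$U=Q+\Big(\sum_{t\le T}\|\ell^t-\ell^*\|_1^2\Big)^{1/2}.$$
*Let $h_t(I)$ be as in Lemma 1, for the gaps $c(I,\cdot)$. Then, for all $I$,*
$$\|h(I)\|_T\le\kappa_1U,\qquad \max_{t\le T+1}\|\theta_I^t\|_2\le\kappa U,\qquad \sum_i[\mathrm{Reg}_i^T]_+\le\Gamma U .$$

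To see why this gives convergence, let $E=\sum_{t\le T}\|x^t-x^*\|_2^2$. The total regret is at least $\mu E$ by Assumption 2, and at most $\Gamma(Q+L\sqrt E)$ by Theorem 2. Hence $E$ is bounded. The proof of Theorem 2 (Appendix A.3) has two main steps.

*Step 1: every rule.* The value an infoset reports to its parent differs from its best-response value by at most its input error plus $h_t$. Lemma 1 can therefore be applied from the leaves upward. Each level costs a factor $O(A_{\max})$, which gives $\kappa_1$.

*Step 2: removing the depth.* For CFR⁺ and DCFR⁺, call an infoset *young* until its regret norm reaches $U$, and *mature* afterward. A young infoset best-responds up to total squared error $O(U^2)$, since larger errors would have made it mature. A mature infoset moves slowly, so deviations of the losses undo little of its one-step improvement. In the analysis we replace young infosets by exact maximizers and the losses by $\ell^*$. The resulting values are bounded and nearly nondecreasing in time, and their errors add across the tree. This gives $\kappa_2$.

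**Remark 1 (off the equilibrium path).** Theorem 1(iii) applies at infosets that the player's own equilibrium strategy avoids. It does not assert an equilibrium refinement, because payoffs cut off by the opponent do not enter $v^*$. Trembles remain useful for that purpose.

**The original game.** The next two statements concern two-player zero-sum games, with $\gamma=0$ and Assumption 1 in force.

**Corollary 1 (approximate equilibria).** *Let $0<\varepsilon\le1$, and run self-play on (1) with $\mu=\varepsilon/(2n)$. At most $4L_0^2K/\varepsilon^2=O(\varepsilon^{-4})$ rounds of the infinite run have $\mathrm{expl}(x^t)>\varepsilon$. For zero-initialized CFR⁺ the hidden constant is polynomial in $n$ and the largest absolute entry of $A$.*

By comparison, the approximation bound of Anonymous (2027, Corollary 1) requires both $\mu$ and $\gamma$ to be $O(\varepsilon)$. Their convergence bound then gives $O(\varepsilon^{-2H-4})$ such rounds.

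**Corollary 2 (strict equilibria).** *Suppose the original game has an equilibrium $x^*$ at which each player's best response is unique in sequence form. Then self-play with no regularization satisfies $x^t=x^*$ for all large $t$.*

This extends the strict-equilibrium theorem of Cai et al. (2025) from RM⁺ in matrix games to the whole family on trees.

**The dependence on the regularization.** The parameter $\gamma$ has disappeared from the bounds. The powers of $\mu$ cannot be reduced.

**Proposition 1 (tightness).** *Consider matching pennies, regularized toward the uniform profile with $0<\mu\le1$ and $\gamma=0$. CFR⁺ started from $\theta_0^1=\theta_1^1=(1,0)$ satisfies*
$$\sum_{t\ge1}\|x^t-x^*\|_2^2\ge\frac1{5\mu^2},\qquad \liminf_{T\to\infty}\,(\mathrm{Reg}_0^T+\mathrm{Reg}_1^T)\ge\frac1{5\mu}.$$

In this game $Q$, $L$ and $\Gamma$ can be taken to be absolute constants, so both bounds match Theorem 1. The reason is that the equilibrium repels the iterates until the accumulated regrets reach order $1/\mu$ (Appendix B).

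## 6 CONCLUSION

Regularization alone makes CFR and its standard variants converge in the last iterate, provided the total discount is finite. The cause is a variance regret bound that these algorithms satisfy without modification. For CFR⁺ and DCFR⁺, a polynomial in the game size replaces the factor $\gamma^{-2H}$.

For the predictive and untruncated rules, our constant is independent of $\gamma$ but still exponential in the depth, and we do not know whether that is necessary. The convergence results concern simultaneous updates in one fixed game. They bound the number of inaccurate iterates, but not the time of the last one.

## A PROOFS

We use three basic facts.

**(F1) Decomposition** (Meng et al., 2025, Lemma 4.3). Let $x_i'$ have behavioral strategy $\hat\sigma'$ and own reach probabilities $\pi'(I)\in[0,1]$. For any loss vector,
$$\langle\ell_i^t,x_i^t-x_i'\rangle=\sum_{I\text{ of player }i}\pi'(I)\langle v^t(I),\hat\sigma'(I)-\hat\sigma^t(I)\rangle .$$
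The last inner product equals $(1-\alpha_I)\langle m^t(I),\sigma'(I)\rangle$. Hence
$$\sum_i[\mathrm{Reg}_i^T]_+\le\sum_I\Big[\max_a\sum_{t\le T}m^t(I,a)\Big]_+ .$$

**(F2) Queues.** If $q_t\ge0$ satisfies the Lindley-type inequality $q_{t+1}\le[q_t-y_t]_+$, then
$$\sum_{t\le T}y_t\mathbb 1\{q_{t+1}>0\}\le q_1 .$$
This follows by summing $q_{t+1}-q_t\le-y_t\mathbb 1\{q_{t+1}>0\}$.

**(F3) Propagation of errors.** Fix $t$, and put $\delta_t=\|\ell^t-\ell^*\|_1$. Let $w(I,a)=-\ell^*(I,a)+\sum_{J\in C(I,a)}W(J)$, where the numbers $W(J)$ satisfy
$$|\langle v^t(J),\hat\sigma^t(J)\rangle-W(J)|\le\|v^t(J)-w(J)\|_\infty+e(J)$$
with $e(J)\ge0$. Then
$$\|v^t(I)-w(I)\|_\infty\le\delta_t+\sum_{J\succ I}e(J).$$
To see this, induct from the leaves, with $\delta_t$ restricted to the sequences at or below $I$. Distinct children have disjoint subtrees, so no term is counted twice.

### A.1 INSTANCES

| Algorithm | $d_t$ | $d_t^-$ | $p$ |
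|---|---|---|---|
| CFR (Zinkevich et al., 2007) | $1$ | $1$ | $0$ |
| CFR⁺ (Tammelin, 2014) | $1$ | $0$ | $0$ |
| PCFR⁺ (Farina et al., 2021) | $1$ | $0$ | $1$ |
| Half prediction (Nguyen et al., 2026) | $1$ | $0$ | $1/2$ |
| DCFR (Brown & Sandholm, 2019) | $t^\alpha/(t^\alpha+1)$ | $t^\beta/(t^\beta+1)$ | $0$ |
| DCFR⁺, PDCFR⁺ (Xu et al., 2024) | $t^\alpha/(t^\alpha+1)$ | $0$ | $0$, $1$ |

The discounted schedules are given up to a shift of index. They satisfy Assumption 1 for every $\alpha>1$ and every $\beta$.

### A.2 TWO LOCAL LEMMAS

**Proof of Lemma 1.** Order the actions so that $0=c_1\le\dots\le c_k$. Put $g_t=\langle c,\sigma^t\rangle$. The definition of $\epsilon_t$ gives
$$|v_a^t-v_b^t+c_a-c_b|\le\epsilon_t,\qquad |m_a^t-(g_t-c_a)|\le\epsilon_t .\tag{3}$$
The update (2) gives
$$\theta_a^{t+1}\le[\theta_a^t+m_a^t]_+ .\tag{4}$$

*Supports.* We have $\operatorname{supp}\tilde\theta^t\subseteq\operatorname{supp}\theta^t$. This is clear if $p=0$ or $t=1$. Otherwise $d^-\equiv0$, so $\theta_a^t=0$ forces $m_a^{t-1}\le0$.

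Next, $\tilde\theta^t\ne0$ implies $\tilde\theta^{t+1}\ne0$. Since $\langle m^t,\sigma^t\rangle=0$, some $a\in\operatorname{supp}\tilde\theta^t$ has $m_a^t\ge0$. This action has $\theta_a^t>0$, hence $\theta_a^{t+1}>0$ and $\tilde\theta_a^{t+1}>0$.

If $\theta^1\ne0$, it follows that $\tilde\theta^t\ne0$ for all $t$. If $\theta^1=0$, the state stays zero up to the first round $t_0$ with $m^{t_0}\ne0$, or forever if there is none. For $t<t_0$ all entries of $v^t$ are equal, so $h_t\le\epsilon_t$ by (3). The vector $m^{t_0}$ has mean zero and thus a positive entry, so $\tilde\theta^t\ne0$ for all $t>t_0$.

In every case $\operatorname{supp}\sigma^t\subseteq\operatorname{supp}\mathrm{nrm}(\theta^t)$. This proves the first claim and gives $0\le g_t\le h_t$.

We will show that
$$\|h\|_T^2\le72k^2(Q^2+\|\epsilon\|_T^2).\tag{5}$$
Rounds before $t_0$ contribute at most $\epsilon_t^2$ each, so we may discard them and restart the clock. We therefore assume $\theta^t\ne0$ for $t\ge2$, and set $\epsilon_0=0$.

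*The ranking is nearly correct.* Define the largest inversion
$$\iota_t=\max\big(\{0\}\cup\{c_a-c_b:R_a^t>R_b^t\}\big)\le Q .$$
For $s>0$, let $q_t=\max\{[R_a^t-R_b^t]_+:c_a-c_b\ge s\}$, with $\max\emptyset=0$. Then $q_1\le Q$, and $q_t>0$ exactly when $\iota_t\ge s$.

The discount in (2) applies the same nondecreasing 1-Lipschitz function to every coordinate. Therefore
$$R_a^{t+1}-R_b^{t+1}\le[R_a^t-R_b^t]_++v_a^t-v_b^t ,$$
and (3) yields $q_{t+1}\le[q_t-s+\epsilon_t]_+$. By (F2),
$$\sum_{t\le T}(s-\epsilon_t)\mathbb 1\{\iota_{t+1}\ge s\}\le Q .$$
Integrating over $s\in(0,Q]$, as in the proof of Doob's $L^2$ inequality, gives $\sum_{t\le T}(\frac12\iota_{t+1}^2-\epsilon_t\iota_{t+1})\le Q^2$. Using $\epsilon_t\iota_{t+1}\le\frac14\iota_{t+1}^2+\epsilon_t^2$ and $\iota_1\le Q$, we obtain
$$\|\iota\|_T^2\le5Q^2+4\|\epsilon\|_T^2 .\tag{6}$$

Suppose $\sigma_a^t>\sigma_b^t$. Then $R_a^t>R_b^t$ or $m_a^{t-1}>m_b^{t-1}$. In either case $c_a-c_b\le\iota_t+\epsilon_{t-1}$.

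Let $j_t$ be the largest index in $\operatorname{supp}\mathrm{nrm}(\theta^t)$, so that $h_t=c_{j_t}$. Put $\Sigma_j=\sum_{a\le j}c_a$ and $f_j=\Sigma_j/j$. For $j=j_t$, the distribution $\sigma^t$ is supported on $\{1,\dots,j\}$. Chebyshev's sum identity gives
$$g_t-f_j=\frac1j\sum_{a,b\le j}[\sigma_a^t-\sigma_b^t]_+(c_a-c_b)\le\iota_t+\epsilon_{t-1},\tag{7}$$
because $\sum_{a,b\le j}[\sigma_a^t-\sigma_b^t]_+\le j$.

*Bad actions leave the support.* Let $u_t=\iota_t+\epsilon_{t-1}+\epsilon_t$ and $q_t^a=\max_{b\ge a}\theta_b^t$. By (3), (4) and (7),
$$q_{t+1}^a\le[q_t^a-(c_a-f_{j_t}-u_t)]_+ .$$
Moreover, $q_{t+1}^a>0$ exactly when $a\le j_{t+1}$. Apply (F2), multiply by $c_a$, and sum over $a$:
$$\sum_{t\le T}\Big(\sum_{a\le j_{t+1}}c_a^2-\Sigma_{j_{t+1}}f_{j_t}-\Sigma_{j_{t+1}}u_t\Big)\le kQ^2 .\tag{8}$$
Both $\Sigma_j$ and $f_j$ are nonnegative and nondecreasing in $j$. The rearrangement inequality, applied to the cyclic shift of $j_1,\dots,j_{T+1}$, gives
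$$\sum_{t\le T}\Sigma_{j_{t+1}}f_{j_t}\le\sum_{t\le T+1}\Sigma_{j_t}f_{j_t}\le kQ^2+\sum_{t\le T}\Sigma_{j_{t+1}}f_{j_{t+1}} .$$
Since $c_1=0$, we also have
$$\sum_{a\le j}c_a^2-\Sigma_jf_j=\sum_{a\le j}(c_a-f_j)^2\ge\tfrac12c_j^2,\qquad \Sigma_j\le kc_j .$$
Substituting in (8) yields $\sum_{t\le T}(\frac12h_{t+1}^2-kh_{t+1}u_t)\le2kQ^2$. Young's inequality then gives
$$\sum_{t\le T}h_{t+1}^2\le8kQ^2+4k^2\|u\|_T^2 .$$
By (6), $\|u\|_T^2\le15Q^2+18\|\epsilon\|_T^2$. Adding $h_1^2\le Q^2$ proves (5), and hence the bound on $\|h\|_T$.

*The norm.* Put $\nu_t=h_t+\epsilon_t$ and $\nu_0=0$. By (3), $m_a^t\le\nu_t$ for every $a$, and $|m_a^t|\le\nu_t$ when $\theta_a^t>0$. Treating the coordinates inside and outside $\operatorname{supp}\theta^t$ separately,
$$\|\theta^{t+1}\|_2^2\le\|\theta^t\|_2^2+2\langle d_t\theta^t,m^t\rangle+k\nu_t^2 .$$
Since $\langle\tilde\theta^t,m^t\rangle=0$, the inner product equals $\langle d_t\theta^t-\tilde\theta^t,m^t\rangle$. The vector $d_t\theta^t-\tilde\theta^t$ vanishes outside $\operatorname{supp}\theta^t$, and its $a$-th entry has absolute value at most $|m_a^{t-1}|$.

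If $t\ge2$ and $\theta_a^t>0$, then (4) gives $\theta_a^{t-1}>0$ or $m_a^{t-1}>0$. Either way $|m_a^{t-1}|\le\nu_{t-1}$. The inner product is therefore at most $k\nu_{t-1}\nu_t$, and summing gives
$$\max_{t\le T+1}\|\theta^t\|_2^2\le Q^2+3k\|\nu\|_T^2 .$$
Finally, $\|\nu\|_T\le10k(Q+\|\epsilon\|_T)$ and $\sqrt{301}<18$. ∎

**Lemma 2 (one step without prediction).** *Let $p=0$ and $d^-\equiv0$. Put $\rho_t=\|\theta^t\|_2$, $\zeta^t=\theta^{t+1}-d_t\theta^t$ and $G_t=\langle v^t,\sigma^{t+1}-\sigma^t\rangle$. Then*
$$0\le\max_am_a^t\le\|\zeta^t\|_2,\qquad \|\zeta^t\|_2^2\le\rho_{t+1}^2-d_t^2\rho_t^2 .\tag{9}$$
*If $\rho_{t+1}>0$, then also*
$$0\le\rho_{t+1}-d_t\rho_t\le\sqrt k\,G_t,\qquad \rho_{t+1}\|\sigma^{t+1}-\sigma^t\|_1^2\le4kG_t .\tag{10}$$

*Proof.* We have $\zeta^t=\max(m^t,-d_t\theta^t)\ge m^t$. Thus $\langle\zeta^t,\theta^t\rangle\ge\langle m^t,\theta^t\rangle=0$. Together with $\langle m^t,\sigma^t\rangle=0$, this gives (9).

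On the support of $\theta^{t+1}$ we have $\zeta^t=m^t$. Hence
$$\|\theta^{t+1}\|_1G_t=\langle\zeta^t,\theta^{t+1}\rangle\ge\max\big\{\|\zeta^t\|_2^2,\ \rho_{t+1}(\rho_{t+1}-d_t\rho_t)\big\}.$$
The first part of (10) follows from $\|\theta^{t+1}\|_1\le\sqrt k\rho_{t+1}$. For the second, note that
$$\|\theta^{t+1}\|_1(\sigma^{t+1}-\sigma^t)=\zeta^t-\langle\zeta^t,\mathbf 1\rangle\sigma^t .$$
The squared $\ell_1$ norm of the right side is at most $4k\|\zeta^t\|_2^2\le4k\|\theta^{t+1}\|_1G_t$. Now use $\|\theta^{t+1}\|_1\ge\rho_{t+1}$. ∎

### A.3 PROOF OF THEOREM 2

**Step 1 (the constant $\kappa_1$).** The quantity $|v^*(I,a)|$ is at most the $\ell_1$ mass of $\ell^*$ on $(I,a)$ and the sequences below it. These sets are disjoint for distinct actions, so every gap is at most $Q$.

At each infoset $J$, the value $\langle v^*(J),\hat\sigma^t(J)\rangle$ falls short of its maximum over $\Delta_\gamma$ by $(1-\alpha_J)\langle c(J,\cdot),\sigma^t(J)\rangle\le h_t(J)$. Thus (F3) applies with $w=v^*$ and $e(J)=h_t(J)$. The input error of Lemma 1 at $I$ therefore satisfies
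$$Q+\|\epsilon(I)\|_T\le2\Big(U+\sum_{J\succ I}\|h(J)\|_T\Big).\tag{11}$$

Let $N_I$ be the number of infosets at or below $I$, and let $H_I\ge1$ be the height of that subtree. We claim that
$$\sum_{J\succeq I}\|h(J)\|_T\le N_I(19A_{\max})^{H_I}U .$$
If this holds for the children of $I$, the bracket in (11) is at most $N_I(19A_{\max})^{H_I-1}U$. Lemma 1 bounds $\|h(I)\|_T$ by $18A_{\max}$ times the bracket, and the claim follows for $I$.

In particular $\|h(I)\|_T\le\kappa_1U$. The second bound of Lemma 1 gives
$$\max_{t\le T+1}\|\theta_I^t\|_2\le36A_{\max}^{3/2}\,n\,(19A_{\max})^{H-1}U\le\kappa_1U .$$

**Step 2 (the constant $\kappa_2$).** Assume $p=0$ and $d^-\equiv0$ everywhere, and use the notation of Lemma 2 at each infoset. Let $\tau_I$ be the first $t\le T$ with $\rho_{t+1}(I)\ge U$, or $\infty$ if there is none. Then $\rho_t(I)\le U$ for $t\le\min(\tau_I,T+1)$. By (9),
$$\rho_{t+1}(I)\ge\lambda U\qquad(\tau_I\le t\le T).\tag{12}$$
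Put $e_t(I)=\|\zeta_I^t\|_2\,\mathbb 1\{t<\tau_I\}$. Divide the second inequality of (9) by $\prod_{s\le t}d_{I,s}^2\in[\lambda^2,1]$, and sum over $t<\min(\tau_I,T+1)$. The right side telescopes, giving $\|e(I)\|_T\le U/\lambda$.

*Surrogate values.* For $t\le T+1$, define from the leaves upward
$$w^t(I,a)=-\ell^*(I,a)+\sum_{J\in C(I,a)}W^t(J),\qquad
W^t(I)=\begin{cases}\max_{s\in\Delta_\gamma}\langle w^t(I),s\rangle,&t<\tau_I,\\ \langle w^t(I),\hat\sigma^t(I)\rangle,&t\ge\tau_I.\end{cases}$$
As in Step 1, $|W^t(I)|\le Q$, and any two entries of $w^t(I)$ differ by at most $Q$.

The value $\langle v^t(I),\hat\sigma^t(I)\rangle$ falls short of its maximum over $\Delta_\gamma$ by $(1-\alpha_I)\max_am^t(I,a)$. For $t<\tau_I$ this is at most $e_t(I)$, by (9). So (F3) applies, and for $t\le T$,
$$\|v^t(I)-w^t(I)\|_\infty\le\xi_t:=\delta_t+\sum_Je_t(J),\qquad \|\xi\|_T\le\frac{2nU}\lambda .\tag{13}$$

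*The surrogate values nearly increase.* For $t\le T$, let $\omega_t(I)=\min_a\big(w^{t+1}(I,a)-w^t(I,a)\big)$. There are three cases.

- If $t+1<\tau_I$, both values are maxima, so $W^{t+1}(I)-W^t(I)\ge\omega_t(I)$.
- If $t+1=\tau_I$, replacing the maximum by an average loses at most $Q$, so $W^{t+1}(I)-W^t(I)\ge\omega_t(I)-Q$.
- If $t\ge\tau_I$, then $W^{t+1}(I)-W^t(I)\ge\omega_t(I)+(1-\alpha_I)\langle w^t(I),\sigma^{t+1}(I)-\sigma^t(I)\rangle$.

In the third case, (10), (12) and (13) bound the inner product below by
$$G_t(I)-\xi_t\sqrt{\frac{4k_IG_t(I)}{\lambda U}}\ \ge\ \frac{G_t(I)}2-\frac{2k_I\xi_t^2}{\lambda U}.$$
Set
$$b_t(I)=\frac{2k_I\xi_t^2}{\lambda U}+Q\,\mathbb 1\{t+1=\tau_I\}.$$
Since $\frac12\le1-\alpha_I\le1$, all three cases give
$$W^{t+1}(I)-W^t(I)\ge\omega_t(I)-b_t(I)+\tfrac14G_t(I)\,\mathbb 1\{t\ge\tau_I\}.\tag{14}$$

The last term is nonnegative, and $\ell^*$ cancels in $w^{t+1}-w^t$. Induction from the leaves therefore gives $\omega_t(I)\ge-\sum_{J\succ I}b_t(J)$. Summing (14) over $t\le T$ and using (13),
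$$\frac14\sum_{t=\tau_I}^TG_t(I)\le2Q+nQ+\frac{2n\|\xi\|_T^2}{\lambda U}\le\frac{11n^3U}{\lambda^3}.$$
The first part of (10) now yields
$$\max_{t\le T+1}\rho_t(I)\le U+\sqrt{k_I}\sum_{t=\tau_I}^TG_t(I)\le45\,n^{7/2}\lambda^{-3}U=\kappa_2U .$$

**Step 3 (regret).** By (2), $m^t\le R^{t+1}-R^t+(1-d_t)\theta^t$ coordinatewise. Since $R^1\ge0$, summing gives $\sum_{t\le T}m^t(I,a)\le(1+S)\kappa U$. There are at most $n$ infosets, so (F1) completes the proof. ∎

### A.4 PROOF OF THEOREM 1

Let $E=\sum_{t\le T}\|x^t-x^*\|_2^2$. Apply Theorem 2 to the realized losses with $\ell^*=F(x^*)$, so that $U\le Q+L\sqrt E$. Assumption 2 and Young's inequality give
$$\mu E\le\sum_i[\mathrm{Reg}_i^T]_+\le\Gamma Q+\Gamma L\sqrt E\le\frac{\mu E}2+\frac{\mu K}2 .$$
Thus $E\le K$ and $\sum_i[\mathrm{Reg}_i^T]_+\le\mu K$ for every $T$. It follows that $U\le Q+L\sqrt K$ for every $T$, so Theorem 2 bounds all $\theta_I^t$. This proves (i) and (ii).

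Each round with $\sigma^t(I,a)>0$ contributes at least $c(I,a)^2$ to the sum $\sum_th_t(I)^2\le\kappa_1^2(Q+L\sqrt K)^2$. This proves (iii). ∎

### A.5 PROOFS OF THE COROLLARIES

*Corollary 1.* We have $\langle\ell^{x^*},x^*\rangle=0$. For every $x'\in\mathcal X^0$, the equilibrium condition for (1) gives
$$\langle-\ell^{x^*},x'\rangle\le\mu\langle x^*-r,x'-x^*\rangle\le\mu n=\varepsilon/2 .$$
Since $\|x'\|_\infty\le1$, it follows that $\mathrm{expl}(x^t)\le\varepsilon/2+L_0\|x^t-x^*\|_2$. A round with exploitability above $\varepsilon$ therefore contributes more than $\varepsilon^2/(4L_0^2)$ to the sum in Theorem 1(i). The order of $K$ follows from $L\le L_0+1$ and $\|F(x^*)\|_1\le\max_x\|\ell^x\|_1+1$. For CFR⁺, use $\Gamma\le45n^{9/2}$. ∎

*Corollary 2.* The point $x^*$ is the unique minimizer of the linear function $\langle\ell^{x^*},\cdot\rangle$ on the polytope $\mathcal X^0$. Hence, for some $\chi>0$ and all $x\in\mathcal X^0$,
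$$\langle\ell^x,x-x^*\rangle=\langle\ell^{x^*},x-x^*\rangle\ge\chi\|x-x^*\|_2\ge\frac\chi{\sqrt n}\|x-x^*\|_2^2 .$$
So Assumption 2 holds for $F(x)=\ell^x$. By Theorem 1(iii), eventually every infoset plays only actions of gap zero. By backward induction such a profile minimizes $\langle\ell^{x^*},\cdot\rangle$, and it therefore equals $x^*$. ∎

## B TIGHTNESS: PROOF OF PROPOSITION 1

**Setting.** Here $A=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $x^*$ is uniform. Put $z_i=\sigma_i(1)-\sigma_i(2)$ and $s_i^t=\|\theta_i^t\|_1$. Then
$$v_i(1)-v_i(2)=-(Bz)_i,\qquad B=\begin{pmatrix}\mu&2\\-2&\mu\end{pmatrix}.$$
By (9), $\|\theta_i^t\|_2$ is nondecreasing, so $s_i^t\ge1$. Whenever both vectors $\theta_i^{t+1}$ are strictly positive, no truncation has occurred and
$$\operatorname{diag}(s^{t+1})\,z^{t+1}=(\operatorname{diag}(s^t)-B)\,z^t .\tag{15}$$

**(a) The equilibrium is never hit.** If $z^{t+1}=0$, then (15) applies. The matrix on its right side has determinant $(s_0^t-\mu)(s_1^t-\mu)+4>0$, so $z^t=0$. Since $z^1=(1,1)$, we have $z^t\ne0$ for all $t$.

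**(b) The limiting regrets are large.** By Theorem 1, $z^t\to0$ and the nondecreasing norms $\|\theta_i^t\|_2$ are bounded. Hence $s_i^t=\|\theta_i^t\|_2/\|\sigma_i^t\|_2$ converges to some $s_i\ge1$. For large $t$, (15) reads $z^{t+1}=M_tz^t$, where
$$M_t\to M=\mathrm{Id}-\operatorname{diag}(s)^{-1}B .$$
Suppose $\mu(s_0+s_1)\le4$. Then
$$(\operatorname{tr}M)^2-4\det M=\frac{\mu^2(s_0-s_1)^2-16s_0s_1}{s_0^2s_1^2}<0,\qquad \det M=1+\frac{4+\mu^2-\mu(s_0+s_1)}{s_0s_1}>1 .$$
So $M$ is similar over the reals to a rotation scaled by $\sqrt{\det M}>1$. In the corresponding norm, $M_t$ expands every nonzero vector for all large $t$. This contradicts $0\ne z^t\to0$. Therefore $s_0+s_1>4/\mu$, and
$$\lim_{t\to\infty}\sum_i\|\theta_i^t\|_2^2=\frac{s_0^2+s_1^2}2>\frac4{\mu^2}.$$

**(c) Large regrets require large total error.** Since $\langle\theta_i^t,m_i^t\rangle=0$, round $t$ increases $\sum_i\|\theta_i^t\|_2^2$ by at most
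$$\sum_i\|m_i^t\|_2^2\le\|Bz^t\|_2^2=(4+\mu^2)\|z^t\|_2^2\le10\|x^t-x^*\|_2^2 .$$
The initial value is $2$, so
$$\sum_{t\ge1}\|x^t-x^*\|_2^2\ge\frac{4/\mu^2-2}{10}\ge\frac1{5\mu^2}.$$
The regret bound follows from $\mathrm{Reg}_0^T+\mathrm{Reg}_1^T\ge\mu\sum_{t\le T}\|x^t-x^*\|_2^2$. ∎
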